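# Paired-replay Dynamics: Two Samples Suffice for Learning in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Innovative dynamics converge to Nash equilibria in zero-sum games, and experience replay has been used to turn them into multi-agent reinforcement learning (MARL) algorithms. The price is a buffer whose size must tend to infinity. We show that exact convergence needs only two samples. In our algorithm, each agent occasionally repeats its previous play, and otherwise applies exponential weights to the product of its last two losses. There is no payoff regularization, forced exploration, averaging or batching, and the opponent is never observed. The policies converge almost surely to a Nash equilibrium in every finite two-player zero-sum game, including extensive-form games with imperfect information. The asymptotic rate is $t^{-1/2+o(1)}$, and its exponent is optimal. In matrix games, two samples also suffice when every action must be drawn afresh from the policy. In that model we prove that one sample does not.

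## 1 Introduction

A central aim of MARL is to find simple rules under which agents that see only their own payoffs end up playing an equilibrium. Evolutionary game theory links such rules to differential equations. Cross learning, which updates from a single sample, follows the replicator dynamics [4]. In zero-sum games these dynamics cycle [21], as do their relatives, and their bandit versions do not settle at mixed equilibria [12].

The Brown–von Neumann–Nash (BNN) and Smith dynamics do converge in zero-sum games [15], but they are nonlinear in the payoffs. Zhang, Stella and Barreiro-Gomez [29] proposed experience-replay innovative dynamics (ERID), which estimate the payoffs from a buffer of the last $K$ samples. Their analysis requires $K\to\infty$ and $\alpha K\to0$, where $\alpha$ is the learning rate. For fixed noise, the later analysis of Zhang and Stella [28] gives convergence only to a neighbourhood of equilibrium. This leaves a basic question: can any fixed amount of replay give exact convergence?

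Other approaches to last-iterate convergence under bandit feedback perturb the game. Reward–penalty automata reach approximate equilibria [19]. Vanishing regularization gives exact convergence in matrix games [6] and extensive-form games [30]. For matrix games it attains the rate $\tilde O(t^{-1/4})$, which is optimal among guarantees that hold uniformly over games [9, 10]. The rate $\tilde O(t^{-1/2})$ is attained in [14] by observing the opponent's actions and repeatedly solving an estimated game.

*Contribution.* We introduce *paired-replay dynamics* (PRD), which use a buffer of size two, and prove four results.

1. With inertia, PRD converge almost surely to a Nash equilibrium in every finite two-player zero-sum game with perfect recall (Theorem 1). Uniqueness of equilibrium is not assumed.
2. In every such game, the policies converge at the rate $t^{-1/2+o(1)}$ (Theorem 2). The exponent cannot be improved (Proposition 1).
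3. Without inertia, which is the sampling model of ERID, PRD converge in every matrix game for almost every mirror map in an explicit family (Theorem 3).
4. In that model, every regular one-sample reinforcement rule fails on an open set of $2\times2$ games (Theorem 4). The minimal buffer size is therefore exactly two.

Theorem 2 is asymptotic, with constants that depend on the game and the sample path, and it concerns the policies of agents with inertia. It does not conflict with the uniform lower bound of [9].

Several ingredients have precedents. Learning faster when losing is the principle of Bowling and Veloso [5]. The weights in our Lyapunov function come from the study of Maynard Smith's adjusted replicator dynamics. Beggs [1] used those dynamics to show that Erev–Roth learning attains the value of a constant-sum game, and converges to mixed equilibria in the $2\times2$ case. Our damping term is of the kind produced by optimism [7], by extragradient steps with a long look-ahead [16], and by opponent-aware gradient corrections [11]. Those methods need gradient information. Inertia itself is a classical device [20]. The new observation is that the opponent's inertia puts an unbiased sample of the damping term into two consecutive losses.

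Section 2 fixes notation. Section 3 presents the algorithm and its convergence. Section 4 evaluates it against lower bounds, and Section 5 concludes.

### 1.1 Motivating Example

Suppose that an agent plays the first of two actions with probability $x$, and that both actions yield Bernoulli rewards with mean $v$. This is the situation at a mixed equilibrium. The expected step of ERID with the BNN protocol and $K=2$ is
$$\alpha\,x(1-x)\,v(1-v)(1-2x).$$
So the agent is pushed away from the equilibrium unless $x=1/2$.

Now consider matching pennies, where the agent loses on a match and plays heads too often. After a loss, the opponent has probably played heads. If the opponent sometimes repeats its action, heads is then more likely than tails to lose again. Penalizing *two losses in a row* therefore pushes the agent back towards the equilibrium. At the equilibrium a loss says nothing about the opponent's action, so the push vanishes there.

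## 2 Preliminaries

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line.

### 2.1 Game Theory

Two agents repeatedly play a finite extensive-form game with perfect recall. Their reduced pure strategies, called *plans*, are $a\in\mathcal A$ and $b\in\mathcal B$. In a matrix game a plan is an action. At the end of a round, player 1 incurs a loss $c\in[0,1]$ whose law depends only on the terminal history, and player 2 incurs $1-c$. Each player observes only its own information sets, moves and loss. We assume that the expected losses $A_{ab}$ of player 1 lie in $(0,1)$, which bounded payoffs satisfy after rescaling.

A profile $z=(x,y)$ consists of distributions over plans. We write
$$p=Ay,\qquad q=A^\top x,\qquad L=x^\top Ay,$$
$$\operatorname{Var}_xp=\sum_a x_a(p_a-L)^2,\qquad \operatorname{Var}_yq=\sum_b y_b(q_b-L)^2.$$
Let $v\in(0,1)$ be the value. A profile $w=(x^*,y^*)$ is a Nash equilibrium if its *slacks* $\sigma=Ay^*-v\mathbf 1$ and $\tau=v\mathbf 1-A^\top x^*$ are nonnegative. The metric $\mathrm{NashConv}(z)=\max_bq_b-\min_ap_a$ is Lipschitz and vanishes exactly at equilibria.

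Every game has a *strictly complementary* equilibrium $z^\circ$ [13]: if $I$ and $J$ are its supports, its slacks are positive exactly outside $I$ and $J$. We fix one. Let $m(z)$ be the total mass of $z$ outside $I$ and $J$. Let $\mathcal E$ be the affine space of pairs $(x,y)$ that have coordinate sums one, vanish outside $I$ and $J$, and satisfy $p_a=v$ on $I$ and $q_b=v$ on $J$. All points of $\mathcal E$ near $z^\circ$ are equilibria, so $\mathcal E$ is affinely spanned by finitely many equilibria.

After a round, let $S\subseteq\mathcal A$ be the set of plans compatible with the moves that player 1 made. In a matrix game, $S$ contains just the action played. If the plan is drawn from a fully mixed $x$ and the opponent uses $b$, then
$$\mathbb E\Big[\frac{c\,\mathbf 1_S}{x(S)}\Big]=Ae_b,\qquad \mathbb E\Big[\frac1{x(S)}\Big]\le C. \tag{1}$$
Indeed, the probability of a terminal history is $x(S)$ times a factor in $[0,1]$ that depends only on $b$ and on chance. The same statements hold for player 2.

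### 2.2 Dynamics and Learning

Each player uses a mirror map $h(x)=\sum_ah_a(x_a)$ with $h_a''(s)=1/s+Q_a(s)$, where $Q_a$ is a polynomial that is nonnegative on $[0,1]$. Its Bregman divergence $D$ is the Kullback–Leibler divergence plus a smooth nonnegative term. The *mirror step* from a fully mixed $x$ is
$$x^+=\arg\min_{x'}\ \alpha\langle\hat g,x'\rangle+D(x',x). \tag{2}$$
Except in Section 3.4, our theorems use $Q_a=0$. Then (2) is exponential weights, $x_a^+\propto x_ae^{-\alpha\hat g_a}$.

Put $\theta_a=x_a/(1+x_aQ_a(x_a))$ and $G(x)=\operatorname{diag}\theta-\theta\theta^\top/\mathbf 1^\top\theta$. This matrix is positive semidefinite and is smooth on the closed simplex. Since $\partial_aD(w,x)=(x_a-w_a)/\theta_a$,
$$\nabla_xD(w,x)\cdot\big(-G(x)g\big)=\langle g,w-x\rangle\quad\text{whenever } D(w,x)<\infty. \tag{3}$$

**Lemma 1.** *Let $\hat g=\gamma\mathbf 1_S/x(S)$ with $\gamma\in[0,1]$. For every distribution $w$,*
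$$D(w,x^+)\le D(w,x)+\alpha\langle\hat g,w-x\rangle+\frac{\alpha^2}{2x(S)}.$$
*Moreover, $\|G(x)\hat g\|_1\le2$, $\|x^+-x\|_1\le2\alpha$ and $\|x^+-x+\alpha G(x)\hat g\|_1\le C\alpha^2/x(S)$.*

*Proof.* The three-point identity gives $D(w,x^+)-D(w,x)=\alpha\langle\hat g,w-x^+\rangle-D(x^+,x)$. Since $D\ge\mathrm{KL}$,
$$\alpha\langle\hat g,x-x^+\rangle-D(x^+,x)\le\alpha\langle\hat g,x\rangle+\log\sum_ax_ae^{-\alpha\hat g_a}\le\frac{\alpha^2}2\sum_ax_a\hat g_a^2.$$
This proves the first claim. As a function of $\alpha$, the point $x^+$ solves $\dot u=-G(u)\hat g$ with $u(0)=x$. Along this path $u(S)$ is nonincreasing, and $\|G(u)\mathbf 1_S\|_1\le2u(S)\le 2x(S)$. The speed is thus at most 2. The last bound follows because $G$ is Lipschitz. ∎

We use two standard results.

* **Robbins–Siegmund theorem** [24]. Let $X_t,Y_t,Z_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le X_t+Y_t-Z_t$. Almost surely on $\{\sum Y_t<\infty\}$, $X_t$ has a finite limit and $\sum Z_t<\infty$.
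* **Limit set theorem** [2]. Let $z_{t+1}=z_t+\alpha_tf(z_t)+e_t$ stay in a compact set, with $f$ Lipschitz, $\alpha_t\to0$, $\sum\alpha_t=\infty$ and $\sum e_t$ convergent. Then the set of limit points of $(z_t)$ is invariant under $\dot z=f(z)$.

## 3 Paired-replay Dynamics

### 3.1 Paired Replay

The players share two deterministic nonincreasing sequences: an inertia $\rho_t\in[0,1/2]$, and learning rates $\alpha_t>0$ with
$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty. \tag{4}$$
All random choices are private. We state the algorithm for player 1. Player 2 does the same with its own losses.

> **Algorithm 1: Paired-replay Dynamics**
>
> In round 1, play a plan drawn from a fully mixed $x_1$, store the loss $c_1$, and set $x_2=x_1$. In each round $t\ge2$:
>
> 1. With probability $\rho_t$, play the previous plan again, store the loss $c_t$, and set $x_{t+1}=x_t$.
> 2. Otherwise, play a plan drawn from $x_t$, store $c_t$, and obtain $x_{t+1}$ from (2) with rate $\alpha_t$ and
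> $$\hat g_t=c_{t-1}\,c_t\,\mathbf 1_{S_t}/x_t(S_t).$$

In round $t$ without replay we use this $\hat g_t$, and in rounds with replay we set $\hat g_t=0$.

When $Q_a=0$, plans need not be enumerated, because the update can be applied to a behavioural policy by the recursion of [18]. Suppose that the player made $H$ moves, with probabilities $\pi_1,\dots,\pi_H$. Set $Z_{H+1}=\exp(-\alpha_tc_{t-1}c_t/\prod_k\pi_k)$ and $Z_k=1-\pi_k+\pi_kZ_{k+1}$. At the $k$-th information set, multiply the probability of the chosen move by $Z_{k+1}/Z_k$ and the others by $1/Z_k$. These factors telescope to the exponential-weights update on plans.

### 3.2 Mean Dynamics

Let $\mathbb E_t$ denote expectation given the history before round $t$. By (1),
$$\mathbb E_t\hat g_t=(1-\rho_t)\,c_{t-1}\big[(1-\rho_t)Ay_t+\rho_tAe_{b_{t-1}}\big]. \tag{5}$$
If the previous plans are drawn from $x$ and $y$, the mean of (5) is $(1-\rho)g^{[1]}$, and the corresponding mean for player 2 is $(1-\rho)g^{[2]}$, where
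$$g^{[1]}_a=\sum_bA_{ab}\,y_b\big[(1-\rho)L+\rho q_b\big],$$
$$g^{[2]}_b=\sum_a(1-A_{ab})\,x_a\big[(1-\rho)(1-L)+\rho(1-p_a)\big].$$
The mean dynamics are
$$\dot z=f(z)=-(1-\rho)\big(G^{[1]}(x)g^{[1]},\ G^{[2]}(y)g^{[2]}\big).$$
Note that $g^{[1]}=\frac12\nabla_x(L^2+\rho\operatorname{Var}_yq)$. Player 1 thus learns to reduce both its loss and the dependence of that loss on the opponent's plan. On $\mathcal E$ we have $g^{[1]}=vp$ and $g^{[2]}=(1-v)(\mathbf 1-q)$, so $f$ vanishes there.

For a profile $w=(x^*,y^*)$, define
$$V_w(z)=(1-v)D^{[1]}(x^*,x)+vD^{[2]}(y^*,y).$$

**Lemma 2.** *If $w$ is an equilibrium with slacks $\sigma,\tau$, then*
$$(1-v)\langle g^{[1]},x^*-x\rangle+v\langle g^{[2]},y^*-y\rangle=-\Gamma_w,$$
$$\Gamma_w=(L-v)^2+\rho\big[(1-v)\operatorname{Var}_yq+v\operatorname{Var}_xp\big]+R_w,$$
*where $\kappa s\le R_w\le s$ for $s=\langle x,\sigma\rangle+\langle y,\tau\rangle$. In particular, $\nabla V_w\cdot f=-(1-\rho)\Gamma_w$ wherever $V_w$ is finite.*

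*Proof.* Since $A^\top x^*=v\mathbf 1-\tau$,
$$\langle g^{[1]},x^*-x\rangle=\sum_by_b(v-q_b-\tau_b)\big[L+\rho(q_b-L)\big]$$
$$=(v-L)L-\rho\operatorname{Var}_yq-\sum_by_b\tau_b\big[(1-\rho)L+\rho q_b\big].$$
By symmetry,
$$\langle g^{[2]},y^*-y\rangle=(L-v)(1-L)-\rho\operatorname{Var}_xp-\sum_ax_a\sigma_a\big[(1-\rho)(1-L)+\rho(1-p_a)\big].$$
The brackets multiplying the slacks lie in $[\kappa,1]$. Finally,
$$(1-v)(v-L)L+v(L-v)(1-L)=-(L-v)^2.$$
The last claim follows from (3). ∎

The next lemma removes the dependence on the previous round. It uses the Poisson-equation method [3].

**Lemma 3.**

*(i) Fix a profile $(x',y')$ and $\mu_1,\mu_2\ge0$. Let $W(z)=\mu_1D^{[1]}(x',x)+\mu_2D^{[2]}(y',y)$, and let $\Lambda_t$ be the value of $\mu_1\langle g^{[1]},x'-x\rangle+\mu_2\langle g^{[2]},y'-y\rangle$ at $(z_t,\rho_t)$. Almost surely on $\{\sum\alpha_t[\Lambda_t]_+<\infty\}$, $W(z_t)$ has a finite limit and $\sum\alpha_t|\Lambda_t|<\infty$.*

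*(ii) Let $\rho_t$ be constant, and put $e_t=z_{t+1}-z_t-\alpha_tf(z_t)$. Then $\sum e_t$ converges almost surely. If $\alpha_t=t^{-1+o(1)}$, then almost surely $\sum_{s\ge t}e_s=O(t^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Write $\omega_t=(a_t,b_t,c_t)$. Given the past, $\omega_t$ is drawn from a kernel $\mathcal K_{z_t,\rho_t}(\omega_{t-1},\cdot)$. Let $\phi(z,\rho,\omega)$ be bounded, and Lipschitz in $(z,\rho)$ uniformly in $\omega$. Let $\bar\phi(z,\rho)$ be its mean when the plans are drawn from $x$ and $y$.

After $k$ steps of $\mathcal K_{z,\rho}$, each plan has been redrawn independently with probability $1-\rho^k$. Hence $\mathcal K^k\phi-\bar\phi$ and its Lipschitz constant are $O(k2^{-k})$. The function $\psi=\sum_{k\ge0}(\mathcal K^k\phi-\bar\phi)$ is therefore bounded and Lipschitz, and $\psi-\mathcal K\psi=\phi-\bar\phi$. Put $\psi_t=\psi(z_t,\rho_t,\omega_{t-1})+\sup|\psi|\ge0$. Since $\|z_{t+1}-z_t\|\le C\alpha_t$,
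$$\phi(z_t,\rho_t,\omega_{t-1})=\bar\phi(z_t,\rho_t)+\psi_t-\mathbb E_t\psi_{t+1}+O(\alpha_t+\rho_t-\rho_{t+1}). \tag{6}$$

For (i), take $\phi=\mathbb E_t[\mu_1\langle\hat g^{[1]}_t,x'-x_t\rangle+\mu_2\langle\hat g^{[2]}_t,y'-y_t\rangle]$. By (5), it has the required form, and $\bar\phi=(1-\rho_t)\Lambda_t$. By Lemma 1, (1) and (6), the process $U_t=W(z_t)+\alpha_t\psi_t\ge0$ satisfies
$$\mathbb E_tU_{t+1}\le U_t+(1-\rho_t)\alpha_t\Lambda_t+C\alpha_t(\alpha_t+\rho_t-\rho_{t+1}).$$
The last term is summable, so the Robbins–Siegmund theorem applies.

For (ii), apply (6) to each coordinate of $-G^{[k]}\mathbb E_t\hat g^{[k]}_t$. Together with Lemma 1 and (1), this gives
$$e_t=\alpha_t\xi_{t+1}+(\alpha_t\psi_t-\alpha_{t+1}\psi_{t+1})+r_t.$$
Here the $\xi_t$ are bounded martingale differences, and $\mathbb E\|r_t\|\le C(\alpha_t^2+\alpha_t-\alpha_{t+1})$. All three series converge almost surely. If $\alpha_t=t^{-1+o(1)}$, then $\sum t^{1/2-\varepsilon}\alpha_t\xi_{t+1}$ and $\sum t^{1/2}\|r_t\|$ also converge almost surely. Summation by parts gives the tail bound. ∎

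**Lemma 4.** *The following hold almost surely.*

*(i) $V_{z^\circ}(z_t)$ has a finite limit, and $\sum\alpha_t\Gamma_{z^\circ}(z_t,\rho_t)<\infty$. In particular, $\sum\alpha_tm(z_t)<\infty$, and every limit point of $(z_t)$ is positive on $I$ and $J$.*

*(ii) If $(z_t)$ has a limit point in $\mathcal E$, then it converges to a Nash equilibrium.*

*Proof.* By Lemmas 2 and 3(i), for each fixed equilibrium $w$, almost surely $V_w(z_t)$ has a finite limit and $\sum\alpha_t\Gamma_w<\infty$. Taking $w=z^\circ$ gives (i).

Apply the same fact to finitely many equilibria that affinely span $\mathcal E$. Up to a term independent of $z$, the function $V_w(z)$ is affine in $w$. So almost surely $V_w(z_t)$ converges for all profiles $w\in\mathcal E$ simultaneously. If $\bar z\in\mathcal E$ is a limit point, then $V_{\bar z}(z_t)\to0$ along a subsequence, hence along the whole sequence. By Pinsker's inequality, $z_t\to\bar z$.

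Suppose that $(A\bar y)_a<v$ for some $a$. In Lemma 3(i), take $W=D^{[1]}(e_a,x)$. Then $\Lambda_t\to v((A\bar y)_a-v)<0$. Thus $\sum\alpha_t[\Lambda_t]_+$ is finite while $\sum\alpha_t|\Lambda_t|$ is infinite, an event of probability zero. The same argument applies to player 2, so $\bar z$ is an equilibrium. ∎

### 3.3 PRD with Inertia

In this subsection $Q_a=0$ for both players.

**Theorem 1.** *Consider any finite two-player zero-sum game with perfect recall, in which both players use Algorithm 1. If $\sum\alpha_t\rho_t=\infty$, then $z_t$ converges almost surely to a Nash equilibrium. If also $\rho_t\to0$, the conditional law of each player's plan given the entire history converges to its strategy in that equilibrium.*

*Proof.* Let $\Delta=(L-v)^2+\operatorname{Var}_xp+\operatorname{Var}_yq+m$. Lemma 2 gives $\Gamma_{z^\circ}\ge\kappa\rho\Delta$. By Lemma 4(i), $\sum\alpha_t\rho_t\Delta(z_t)<\infty$, so some limit point $\bar z$ has $\Delta(\bar z)=0$. Its supports are exactly $I$ and $J$. Its variances vanish and $L=v$, so $\bar z\in\mathcal E$. Lemma 4(ii) gives convergence. The conditional law of player 1's plan is $(1-\rho_t)x_t+\rho_te_{a_{t-1}}$, which proves the last claim. ∎

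Any constant inertia in $(0,1/2]$ is admissible, whatever the game. Constant inertia also gives the optimal exponent.

**Theorem 2.** *In the setting of Theorem 1, let $\rho_t=\rho\in(0,1/2]$ and $\alpha_t=\log(t+2)/(t+2)$. Let $\bar z$ be the limiting equilibrium. Almost surely, for every $\varepsilon>0$,*
$$\|z_t-\bar z\|=O(t^{-1/2+\varepsilon})\qquad\text{and}\qquad\mathrm{NashConv}(z_t)=O(t^{-1/2+\varepsilon}).$$

The difficulty is that a plan outside $I$ or $J$ may be a best response at $\bar z$. Its probability then has no linear restoring force. We control it through $V_{\bar z}$.

*Proof.* Fix a sample path on which Theorem 1 and Lemmas 3(ii) and 4 hold. Constants may depend on the path, and $t$ is large. Call a sequence *small* if it is $O(t^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The symbol $\nu_t$ denotes a nonnegative small sequence that may change between occurrences. We use two facts.

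* **(F1)** The sequence $\sum_{s\ge t}\alpha_s\nu_s$ is small.
* **(F2)** If $u_{t+1}\le(1-\kappa\alpha_t)u_t+\alpha_t\nu_t$, then $[u_t]_+$ is small. This follows by induction, because $t\alpha_t\to\infty$.

Put $\tilde z_t=z_t+\sum_{s\ge t}e_s$. Then $\tilde z_t-z_t$ is small and
$$\tilde z_{t+1}=\tilde z_t+\alpha_tf(z_t). \tag{7}$$
Write $V=V_{\bar z}$, $\Gamma=\Gamma_{\bar z}$ and $m_t=m(z_t)$. The supports of $\bar z$ are $I$ and $J$, so $V$ is smooth near $\bar z$. Pinsker's inequality and the bound $\mathrm{KL}(\bar x,x)\ge-\log x(I)$ give
$$\|z-\bar z\|^2+m(z)\le CV(z). \tag{8}$$

*Step 1: plans that are not best responses.* Suppose that $(A\bar y)_a>v$. Then $f_a=-(1-\rho)x_a(g^{[1]}_a-\langle g^{[1]},x\rangle)\le-\kappa x_a$ near $\bar z$. By (7) and (F2), $x_{t,a}$ is small. The same holds for player 2.

*Step 2: contraction towards $\mathcal E$.* Let $T$ be the tangent space of the face with supports $I$ and $J$. Equip it with the inner product given by the Hessian of $V$ at $\bar z$. Let $T_0\subseteq T$ be the direction space of $\mathcal E$, and let $T_1$ be its orthogonal complement in $T$. Extend the orthogonal projection $T\to T_1$ to a linear map $\Pi$ from the whole space to $T_1$, and set $d(z)=\|\Pi(z-\bar z)\|$. Every profile decomposes as
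$$z=\bar z+\eta_0+\Pi(z-\bar z)+O(m(z)),\qquad\eta_0\in T_0.$$
Let $M$ be the Jacobian of $f$ at $\bar z$. Since $f(\bar z+\eta_0)=0$, as $z\to\bar z$ we have
$$f(z)=M\Pi(z-\bar z)+o(d(z))+O(m(z)). \tag{9}$$

The linear map that sends $\eta\in T_1$ to the values of $p-v$ on $I$ and $q-v$ on $J$ at $\bar z+\eta$ is injective. Lemma 2 therefore gives $\Gamma(\bar z+\eta)\ge\kappa\|\eta\|^2$ for $\eta\in T_1$ near zero. The field $f$ is tangent to the face. Expanding $\nabla V\cdot f=-(1-\rho)\Gamma$ to second order yields
$$\langle\eta,\Pi M\eta\rangle=\langle\eta,M\eta\rangle\le-\kappa\|\eta\|^2\qquad(\eta\in T_1).$$
Thus $\|\eta+\alpha\Pi M\eta\|\le(1-\kappa\alpha)\|\eta\|$ for $\alpha$ near zero. By (7) and (9), $d_t:=d(\tilde z_t)$ satisfies
$$d_{t+1}\le(1-\kappa\alpha_t)d_t+C\alpha_tm_t+\alpha_t\nu_t. \tag{10}$$
Squaring, using convexity, and summing gives
$$\sum_{s\ge t}\alpha_sd_s^2\le Cd_t^2+C\sum_{s\ge t}\alpha_sm_s^2+\nu_t. \tag{11}$$

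*Step 3: the remaining plans.* We claim that
$$\Gamma(z_t)\le Cd_t^2+Cm_tV(z_t)+\nu_t. \tag{12}$$
The slack term of $\Gamma$ is small by Step 1. The other terms are bounded by a constant times $\sum_ax_a(p_a-v)^2+\sum_by_b(q_b-v)^2$. For $a\in I$, we have $|p_a-v|\le C(d+m)$. For a best response $a\notin I$, we have $|p_a-v|\le C\|z-\bar z\|$. Every other $x_a$ is small. The same holds for player 2, and (8) gives (12).

Now expand $V$ along (7) and use (F1). Uniformly in $t'\ge t$,
$$\Big|V(z_t)-V(z_{t'})-(1-\rho)\sum_{s=t}^{t'-1}\alpha_s\Gamma(z_s)\Big|\le\nu_t.$$
Since $\Gamma\ge0$, this shows $V(z_{t'})\le V(z_t)+\nu_t$. Letting $t'\to\infty$ and using (8), (11) and (12), we also obtain
$$V(z_t)\le Cd_t^2+C\sum_{s\ge t}\alpha_sm_sV(z_s)+\nu_t\le Cd_t^2+CV(z_t)\sum_{s\ge t}\alpha_sm_s+\nu_t.$$
The last sum tends to zero by Lemma 4(i). Hence
$$m_t\le CV(z_t)\le Cd_t^2+\nu_t. \tag{13}$$

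*Step 4: conclusion.* Substitute (13) into (10). Since $d_t\to0$, the quadratic term is absorbed, and (F2) shows that $d_t$ is small. By (13) and (9), $m_t$ and $f(z_t)$ are small. Finally, $\tilde z_t-\bar z=-\sum_{s\ge t}\alpha_sf(z_s)$ is small by (F1), and so is $z_t-\bar z$. The bound on NashConv follows because it is Lipschitz. ∎

### 3.4 PRD without Inertia

We now set $\rho_t=0$ and consider matrix games. Every action is then drawn from the current policy, as in ERID.

With $Q_a=0$, the mean dynamics are a time change of the adjusted replicator dynamics. They can cycle: in rock–paper–scissors, the set $x=y$ is invariant and carries the ordinary replicator dynamics. An arbitrarily small perturbation of the mirror maps removes such orbits from all games at once. The transversality argument below is in the spirit of [25].

**Theorem 3.** *Fix the numbers of actions $n_1$ and $n_2$. Let player $k$ use polynomials $Q_a$ of degree $n_k(n_k+2)$ with coefficients in $(0,1)$. For Lebesgue-almost every choice of the coefficients, the following holds in every $n_1\times n_2$ zero-sum game: Algorithm 1 with $\rho_t=0$ converges almost surely to a Nash equilibrium.*

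Each agent can therefore draw its coefficients privately, once, knowing only its own number of actions.

*Proof.* The mean dynamics are $\dot x=-L\,G^{[1]}p$ and $\dot y=(1-L)G^{[2]}q$, so
$$\dot L=-L\,p^\top G^{[1]}p+(1-L)\,q^\top G^{[2]}q. \tag{14}$$
We first show that for almost all coefficients, and for every $A$, each solution along which $L$ is constant is stationary.

By symmetry, assume $n_1\ge n_2$, and put $N=n_1(n_1+2)$. If $\dot L=0$ at a point that is not a rest point, both terms of (14) are nonzero. Hence $\dot x_a\ne0$ for some $a$. Fix $a$ and a pair of supports. Let $\Omega$ be the manifold of triples (coefficients, $A$, $z$) in which $z$ has those supports and $\dot x_a\ne0$. Let $\Phi_k$ be the $k$-th time derivative of $\dot L$, regarded as a smooth function on $\Omega$.

We have $p^\top G^{[1]}p=\min_\lambda\sum_i\theta_i(p_i-\lambda)^2$. At the minimizing $\lambda$, $\dot x_a=-L\theta_a(p_a-\lambda)$. The derivative of $\theta_a$ with respect to the number $Q_a(x_a)$ is $-\theta_a^2$. So the derivative of $\dot L$ with respect to that number is
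$$L\theta_a^2(p_a-\lambda)^2=\dot x_a^2/L.$$

The function $\Phi_k$ depends on $Q_a$ only through its derivatives of order at most $k$ at $x_a$. The derivative of order $k$ appears only when $Q_a(x_a(t))$ is differentiated $k$ times. Perturb $Q_a$ in the direction $s\mapsto(s-x_a)^j$. The resulting derivative of $\Phi_k$ is zero for $j>k$, and equals $k!\,\dot x_a^{k+2}/L\ne0$ for $j=k$. Thus $(\Phi_0,\dots,\Phi_N)$ is a submersion, and its zero set has codimension $N+1$ in $\Omega$.

The pair $(A,z)$ has at most $n_1n_2+n_1+n_2-2<N+1$ coordinates. So the zero set has smaller dimension than the space of coefficients, and its projection to that space is null. There are finitely many choices of $a$ and of supports, which proves the claim.

Fix coefficients outside these null sets. By Lemma 3(ii) and the limit set theorem, the limit set of $(z_t)$ is almost surely invariant. By Lemma 4(i), $V_{z^\circ}$ is finite and constant on it. Lemma 2 then gives $\Gamma_{z^\circ}=0$ on it. So every solution in the limit set has supports $I$ and $J$, and has $L\equiv v$. By the claim it is stationary, which means $p_a=v$ on $I$ and $q_b=v$ on $J$. The limit set therefore lies in $\mathcal E$, and Lemma 4(ii) completes the proof. ∎

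## 4 Evaluation

We evaluate PRD analytically, by asking whether a smaller buffer or a faster rate is possible. Both comparisons use $2\times2$ games with Bernoulli losses. Let $x$ and $y$ now denote the probabilities of the first actions, and let
$$A_{ab}=v+k(\mathbf 1_{a=1}-x^*)(\mathbf 1_{b=1}-y^*),\qquad k\ne0,\quad x^*,y^*\in(0,1). \tag{15}$$
These games form an open set, and each has the unique equilibrium $z^*=(x^*,y^*)$.

### 4.1 Comparison with One-sample Rules

A *regular one-sample reinforcement rule* draws $a_t$ from $x_t\in(0,1)$ and sets
$$x_{t+1}=x_t+\alpha_tF(x_t,a_t,c_t,\alpha_t).$$
We require $F$ to be locally Lipschitz in $(x,\alpha)\in(0,1)\times[0,\infty)$. We also require that a loss discourages the action played:
$$F(x,1,1,0)<F(x,1,0,0),\qquad F(x,2,1,0)>F(x,2,0,0).$$
This class contains Cross learning, reward–penalty automata, and (2) with the usual one-sample estimator. Without inertia, PRD have the same form, with one more stored loss.

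**Theorem 4.** *Let the players use any two regular one-sample reinforcement rules, with common learning rates satisfying (4). On a nonempty open set of $2\times2$ zero-sum games, the probability that $z_t$ converges to the Nash equilibrium is zero.*

*Proof.* Locally uniformly, the expected step of player 1 is
$$\alpha_t\big[f_0(x)-\beta_1(x)p_1+\beta_2(x)p_2\big]+O(\alpha_t^2),$$
with $f_0,\beta_1,\beta_2$ locally Lipschitz and $\beta_1,\beta_2>0$. At the equilibrium of (15), the bracket is $f_0(x^*)+(\beta_2-\beta_1)(x^*)\,v$.

Suppose that this is nonzero for some $(x^*,v)$. Then it is nonzero on an open set of games. On the event $z_t\to z^*$, the martingale part of $x_t$ converges almost surely while the sum of the expected steps diverges. So that event is null. The same applies to player 2.

In the remaining case, $f_0=0$ and $\beta_1=\beta_2=:\beta$, and likewise player 2 has a single function $\hat\beta>0$. In any game (15), the mean dynamics are
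$$\dot x=-k\beta(x)(y-y^*),\qquad\dot y=k\hat\beta(y)(x-x^*).$$
They conserve
$$H(z)=\int_{x^*}^x\frac{s-x^*}{\beta(s)}\,ds+\int_{y^*}^y\frac{s-y^*}{\hat\beta(s)}\,ds.$$
Near $z^*$, $H$ is strongly convex with Lipschitz gradient. The loss takes each value with probability bounded below, so $\mathbb E_t\|z_{t+1}-z_t\|^2\ge\kappa\alpha_t^2$ there for large $t$. The $O(\alpha_t^2)$ bias contributes only $O(\alpha_t^2\|z_t-z^*\|)$ to the drift of $H$. Hence, in a sufficiently small ball $B$ around $z^*$ and for large $t$, the increment $\delta_t=H(z_{t+1})-H(z_t)$ satisfies
$$\kappa\alpha_t^2\le\mathbb E_t\delta_t\le C\alpha_t^2,\qquad\delta_t^2\le C\alpha_t^2\big(H(z_t)+\alpha_t^2\big).$$

We finish with a second-moment argument, as in [23]. Condition on the history at a large time $T$ with $z_T\in B$. Put $h=H(z_T)$ and $s=\sum_{t\ge T}\alpha_t^2$. Stop $H(z_t)$ when $z_t$ leaves $B$, and let $X$ be the limit of this bounded submartingale. Summing the estimates above gives
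$$\mathbb EX\ge h+\kappa s\,\mathbb P(\text{no exit}),\qquad\mathbb EX^2\le C(h+s)^2.$$
So either an exit has probability at least $1/2$, or $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge\kappa$.

In both cases, the conditional probability of staying in $B$ and converging to $z^*$ is at most $1-\kappa$, uniformly in $T$ and in the history. By Lévy's zero–one law, for each $T_0$ the event of staying in $B$ from time $T_0$ and converging to $z^*$ is null. The union of these events is $\{z_t\to z^*\}$. ∎

### 4.2 Comparison with the Statistical Limit

The following standard testing argument shows that the exponent in Theorem 2 is optimal, even for agents that see each other's actions.

**Proposition 1.** *Let $\varepsilon>0$. No algorithm achieves $|x_t-x^*|=O(t^{-1/2-\varepsilon})$ almost surely in every game (15).*

*Proof.* Fix $v=y^*=1/2$ and $k=1/4$, and let $x^*=u$ range over $(0,1)$. Put $\delta_t=t^{-1/2-\varepsilon/2}$. The claimed rate implies $\mathbb P_u(|x_t-u|<\delta_t)\to1$ for every $u$, hence also in $L^1(du)$. For large $t$, this probability therefore exceeds $3/4$ at two parameters $u$ and $u+2\delta_t$. The two events are disjoint. However, the Kullback–Leibler divergence between the two laws of the first $t$ rounds is $O(t\delta_t^2)\to0$. This contradicts Pinsker's inequality. ∎

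## 5 Conclusion

Exact last-iterate convergence in zero-sum games needs neither a growing replay buffer nor innovative dynamics. Two stored losses and occasional repetition suffice in every finite two-player zero-sum game with perfect recall, at the optimal asymptotic exponent. In the sampling model of ERID, two samples are both sufficient and necessary.

Our rate is not a finite-time bound, and with constant inertia it describes the policies while consecutive plays remain correlated. Theorem 4 covers only rules without inertia. Natural next steps are i) finite-time and tracking guarantees for games whose payoffs drift, and ii) an analysis of paired replay with function approximation.
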